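# Learning Random Sparse Polynomials from Θ(ns/log s) Noisy Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\{-1,1\}^n\to\mathbb R$ have $s\le 2^{\delta n}$ non-zero coefficients, with a uniformly random support and values from a finite set. Li and Ramchandran learn $f$ exactly from $O(ns)$ noisy queries in time $O(ns\log s)$. We show that the query complexity of their problem is $\Theta(ns/\log s)$. In particular, $O(s)$ non-adaptive queries suffice when $s=2^{\delta n}$. The randomness of the support is essential: arbitrary supports need $\Omega(ns)$ queries, even without noise.

The main tool is an anti-concentration inequality for sums of random characters, which we prove by successive cancellation on a torus. The query-optimal decoder does not run in polynomial time. A second decoder uses $o(ns)$ queries and $o(ns\log s)$ time.

## 1 Introduction

Learning a sparse polynomial from membership queries is a classical problem [2, 3]. Fast algorithms for it hash the coefficients into bins and read each isolated index from a sequence of signs. They extract a bounded number of bits per query, and so spend order $ns$ queries on $s$ indices of $n$ bits.

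A value of $f$, however, is a sum of $s$ signed terms and can carry order $\log s$ bits. Coin-weighing schemes exploit this by choosing which coins go on the scale [9]. A learner has far less freedom. The sign patterns available to it form a linear code of dimension at most $n$, and that code is determined by the unknown support. When $s=2^{\delta n}$, only $\mathrm{poly}(s)$ of the $2^s$ patterns can occur. We show that the full logarithmic saving is nevertheless attainable.

### 1.1 Problem Setup

Substituting $x_i=(-1)^{m[i]}$, we write
$$f(m)=\sum_{k\in\mathbb F_2^n}\alpha[k](-1)^{\langle k,m\rangle},\qquad m\in\mathbb F_2^n .$$

**Definition 1** (Polynomial Ensemble [1]). *Let $\mathcal A$ be a set of $r$ non-zero reals. A polynomial from $\mathcal F(s,n,\mathcal A)$ has a uniformly random support of size $s$. Its non-zero coefficients are drawn independently from a distribution on $\mathcal A$.*

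A query returns $f(m)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The learner knows $n$, $s$ and $\mathcal A$. The failure probability $\mathbb P_F=\Pr(\widehat\alpha\ne\alpha)$ is taken over $f$, the noise and the queries.

Runtime counts arithmetic, rounding and $O(\log s)$-bit word operations. The query list and the decoding tables, which do not depend on $f$, are prepared beforehand. We write $\log$ for $\log_2$ and $|w|$ for the number of ones in a binary word $w$.

### 1.2 Our Approach and Contributions

The closest result is Theorem 1 of Li and Ramchandran [1], which achieves $O(ns)$ queries, $O(ns\log s)$ time and $\mathbb P_F=O(1/s)$. The same costs appear in the noiseless algorithm of [4] and in SPRIGHT [5]. Later work treats arbitrary spectra [6], other groups [7] and uniform approximation under noise [8], without going below order $ns$ queries. A saving of $\log s$ is known for polynomials of constant degree [10, 11], whereas a random monomial has degree about $n/2$.

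We determine the query complexity up to a constant factor.

**Theorem 1** (Query-Optimal Noisy Learning). *Fix $\delta,\gamma,\varepsilon\in(0,1)$, $C>0$ and any finite $\mathcal A$. Let $2\le s\le2^{\delta n}$ and $\sigma^2\le s^{1-\gamma}$. A non-adaptive algorithm learns $f\in\mathcal F(s,n,\mathcal A)$ exactly from*
$$O(ns/\log s)$$
*queries, with $\mathbb P_F=O(s^{-C})$, in time $n\exp(O(s^\varepsilon))$.*

**Proposition 1** (Lower Bounds). *Let $s\le 2^{\delta n}$, and allow adaptive, noiseless queries.*

*(a) Success probability $1/2$ on $\mathcal F(s,n,\mathcal A)$ requires $\Omega(ns/\log s)$ queries.*

*(b) If $s\ge4$ is a power of two, success probability $1/2$ on every support requires $\Omega(ns)$ queries, even for $\mathcal A=\{1\}$.*

The first stage of the algorithm can also be used alone. It then improves both costs in [1].

**Theorem 2** (Fast Noisy Learning). *Under the assumptions of Theorem 1, $f$ can be learned with $\mathbb P_F=O(s^{-C})$ from $O(ns\log\log s/\sqrt{\log s})$ non-adaptive queries in time $O(ns\sqrt{\log s}\,\log\log s)$.*

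Both theorems cover every fixed $\sigma$. They do not cover $\sigma^2=\Theta(s)$, the scaling in [5], where a non-adaptive query carries only $O(1)$ bits and no such saving is possible.

Hashing and peeling come from [1, 4, 5]. Lemma 2 is a quantitative form of the absorption phenomenon of Haghighatshoar, Abbe and Telatar [13], which builds on polar codes [12].

The main new ingredient is Lemma 4. Its proof bounds the bias of a random polynomial, as [16] does over $\mathbb F_2$. It uses a recursion related to Barnes–Wall decoding [14, 15], a subspace design [17] and a Tunstall tree [20]. The hard functions in Proposition 1(b) are the standard subspace indicators; see [18]. All proofs are in the supplemental material.

## 2 Learning Framework

We first solve a smaller, noiseless problem with integer coefficients. Throughout, $L$ is sufficiently large and $t=2^L$.

**Definition 2** (Base Problem). *Let $D=O(L)$. Learn $g(m)=\sum_j a_j(-1)^{\langle k_j,m\rangle}$ from exact queries. The number of terms is Poisson with mean at most $t$. The indices $k_j$ are independent and uniform in $\mathbb F_2^D$. Independently, the values $a_j$ are i.i.d. from a known set $\bar{\mathcal A}$ of $r$ non-zero integers.*

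Our bounds do not depend on the sizes of these integers.

### 2.1 Membership Query: Aliasing and Repair

Take a full-rank matrix $\mathbf M$ with $b$ columns and an offset $\mathbf d$. A Walsh–Hadamard transform (WHT) of the queries on the corresponding coset produces the *bins*
$$U[j]=2^{-b}\sum_{\ell\in\mathbb F_2^b}f(\mathbf M\ell+\mathbf d)(-1)^{\langle \ell,j\rangle}=\sum_{k:\,\mathbf M^Tk=j}\alpha[k](-1)^{\langle \mathbf d,k\rangle}.\tag{1}$$
With noisy queries, each bin has noise variance $\sigma^2/2^b$. Standard voting over such bins corrects a few errors cheaply.

**Lemma 1** (Repair). *Suppose a known estimate with $\kappa'$ terms differs from a $D$-variate polynomial in at most $\kappa$ coefficients. Let $2^b=Q\kappa\le2^D$ and let $\nu\ge1$ be an integer. Exact queries on $(2\nu+1)(D+1)$ cosets of random $b$-dimensional subspaces recover the polynomial, except with probability $4\kappa(8/Q)^\nu$. The queries are non-adaptive, and the time is $O(\nu D(b2^b+\kappa'))$.*

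### 2.2 Main Idea: A Simple Example

Let $Y$ be an integer array on $\mathbb F_2^2$, with unnormalized WHT coefficients $Y_{00},Y_{01},Y_{10},Y_{11}$. Then
$$Y_{00}-Y_{01}-Y_{10}+Y_{11}=4Y(1,1).$$
Three coefficients therefore determine the fourth modulo 4. If the fourth is known to be small, it need not be queried.

In general, for $Y:\mathbb F_2^b\to\mathbb Z^r$, define
$$Y_\emptyset=Y,\qquad Y_{w0}=Y_w(0,\cdot)+Y_w(1,\cdot),\qquad Y_{w1}=Y_w(0,\cdot)-Y_w(1,\cdot).$$
Call $Y$ *flat* if, for every word $w$ of length $l\le b$, all entries of $Y_w$ have Euclidean norm at most $b^22^{l/2}$. Earlier arrays determine $Y_w$ modulo $2^{|w|}$. Along most paths, this modulus eventually exceeds the size of the entries.

**Lemma 2** (Compression). *For each homomorphism $\pi:\mathbb Z^r\to\mathbb Z$ there is a set of $O(2^b\log b/\sqrt b)$ points with the following property. For every flat $Y$, the WHT of $\pi\circ Y$ at these points determines $\pi\circ Y$, in time $O(2^b\sqrt b\log b)$. The constants depend only on $r$.*

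We apply this to the cosets used by a peeling decoder.

**Lemma 3** (Compressed Peeling). *Let $b=L+4$, $1\le v\le b$ and $D\ge b+7v$. The base problem has a deterministic non-adaptive scheme with $O(t+t(D-b)\log L/\sqrt L)$ queries and time $O(tL^{3/2}\log L)$. It outputs at most $48t$ terms, and the expected number of wrong coefficients is $O(t2^{-v})$. For $v=b$, it is exact with probability $1-O(1/t)$.*

### 2.3 Growing the Indices: Sign Detection

With $O(t)$ queries, Lemma 3 reveals prefixes of the indices that are only slightly longer than $L$. We extend them one bit at a time. The next lemma lets each extension cost less as the prefixes grow.

**Lemma 4** (Anti-Concentration). *For each integer $u$ with $L^{0.45}\le u\le L/100$, there is a set $X_u\subset\mathbb F_2^{L+7u}$ of size $O(t\,u^{-3/4}L^{-1/4})$ with the following property. Put $\Phi(k)=((-1)^{\langle k,m\rangle})_{m\in X_u}$. If $t/L^{10}\le J\le2t$, the $c_j$ are non-zero integers, and the $k_j$ are independent and uniform, then*
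$$\max_z\ \Pr\Big(\sum_{j=1}^Jc_j\Phi(k_j)=z\Big)\le2\Big(\frac J{20t}\Big)^J .$$

The sizes of these sets sum to $O(t)$ over all $u$.

Let $z_d(k)$ be the sum of the values of all terms whose index has the $d$-bit prefix $k$. This is the coefficient array of $g$ restricted to $\mathbb F_2^d\times\{0\}$. Let $z'_d(k)$ be the same sum with each value multiplied by $\xi_j=(-1)^{k_j[d+1]}$. Set
$$u_0=\lceil L^{0.45}\rceil,\qquad d_0=L+4+7u_0,\qquad\kappa=t/L^{10}.$$

The decoder first obtains $z_{d_0}$ by Lemma 3, in dimension $d_0$ with $v=u_0$, followed by a repair of $\kappa$ errors. For $d=d_0,\dots,D-1$, it then proceeds as follows.

**Step (1)** Put $u=\min(\lfloor(d-L)/7\rfloor,\lfloor L/100\rfloor)$. Let $y$ be the vector of values of $g$ on $e_{d+1}+X_u$. The map $\Phi$ reads the first $L+7u$ bits of an index.

**Step (2)** Let $\Xi$ be the set of sums of at most $t/L^{20}$ vectors $c\Phi(k)$, with $c\in\pm\bar{\mathcal A}$ and $k$ arbitrary. Search for signs $\eta(k)\in\{\pm1\}$, equal to 1 off the support of $z_d$, such that
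$$\tfrac12\Big(y-\sum_k\eta(k)z_d(k)\Phi(k)\Big)\in\Xi.\tag{2}$$

**Step (3)** Use $\eta z_d$ as an estimate of $z'_d$, the coefficient array of $m\mapsto g(m,1,0,\dots,0)$. Repair $\kappa$ errors.

**Step (4)** Set $z_{d+1}(\cdot,0)=(z_d+z'_d)/2$ and $z_{d+1}(\cdot,1)=(z_d-z'_d)/2$.

The decoder outputs zero if a search fails or some $z_d$ has more than $2t$ non-zero entries. No query depends on an earlier answer.

**Lemma 5.** *Fix $C'>0$ and let $D\ge9L$. This scheme can be run with $O(t)$ queries in time $e^{O(t)}$, so that with probability $1-t^{-C'}$ over the queries, its conditional failure probability on the base problem is at most $2^{-L^{0.4}}$.*

## 3 Learning in the Presence of Noise

Suppose first that $n=O(\log s)$. Set $L=\lfloor\varepsilon\log s\rfloor$, $b_0=\lceil\log(s/t)\rceil$ and $D=n-b_0$. Decrease the constant $\varepsilon$ if necessary so that
$$D\ge9L,\qquad(8t)^{2r}t\le s^{\gamma/2}.\tag{3}$$

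By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q\le(8t)^r$ such that, for every $a\in\mathcal A$, the number $qa$ is within $1/(8t)$ of an integer $\bar a$. For large $s$, these integers are distinct and non-zero. It therefore suffices to learn the polynomial $\bar f$ obtained by replacing each coefficient $a$ with $\bar a$.

The algorithm has three parts.

- **Denoising**: query only cosets of dimension at least $b_0$. Multiply their bins by $q$ and round, to obtain the bins of $\bar f$.
- **Splitting**: for $j\in\mathbb F_2^{b_0}$, let $g_j(m)=\sum_k\bar\alpha[j,k](-1)^{\langle k,m\rangle}$. The coset $\mathbb F_2^{b_0}\times\{m\}$ gives $g_j(m)$ for all $j$ at once. Learn every $g_j$ with one common query set, using Lemma 5 for Theorem 1 and Lemma 3 with $v=b$ for Theorem 2.
- **Repair**: combine the outputs and apply Lemma 1 to $\bar f$.

For larger $n$, an outer code reduces the problem to $O(n/\log s)$ instances of this case; see Section A.

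## 4 Conclusions

For random supports and finite alphabets, the optimal query count is $\Theta(ns/\log s)$. This is a logarithmic factor below the worst-case lower bound, and it persists under noise of variance $s^{1-\gamma}$. Whether a polynomial-time decoder can attain this count remains open. Our constants are large, and we make no claim about practical performance.

## References

[1] X. Li, K. Ramchandran. An active learning framework using sparse-graph codes for sparse polynomials and graph sketching. NIPS, 2015.

[2] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[3] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.

[4] R. Scheibler, S. Haghighatshoar, M. Vetterli. A fast Hadamard transform for signals with sub-linear sparsity in the transform domain. arXiv:1310.1803.

[5] X. Li, J. Bradley, S. Pawar, K. Ramchandran. SPRIGHT: A fast and robust framework for sparse Walsh–Hadamard transform. arXiv:1508.06336.

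[6] A. Amrollahi, A. Zandieh, M. Kapralov, A. Krause. Efficiently learning Fourier sparse set functions. NeurIPS, 2019.

[7] M. Cheraghchi, J. Lyu. A nonadaptive sparse Fourier transform in every dimension. arXiv:2611.25334.

[8] J. van Doornmalen, M. Molina, V. Verdugo, J. Verschae. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.

[9] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[10] S.-S. Choi, K. Jung, J. H. Kim. Almost tight upper bound for finding Fourier coefficients of bounded pseudo-Boolean functions. J. Comput. Syst. Sci., 2011.

[11] N. Bshouty, H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. arXiv:1001.0405.

[12] E. Arıkan. Channel polarization. IEEE Trans. Inf. Theory, 2009.

[13] S. Haghighatshoar, E. Abbe, E. Telatar. Adaptive sensing using deterministic partial Hadamard matrices. arXiv:1202.6555.

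[14] D. Micciancio, A. Nicolosi. Efficient bounded distance decoders for Barnes–Wall lattices. ISIT, 2008.

[15] E. Grigorescu, C. Peikert. List decoding Barnes–Wall lattices. CCC, 2012.

[16] I. Ben-Eliezer, R. Hod, S. Lovett. Random low-degree polynomials are hard to approximate. Comput. Complexity, 2012.

[17] V. Guruswami, C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. STOC, 2013.

[18] I. Haviv, O. Regev. The list-decoding size of Fourier-sparse Boolean functions. arXiv:1504.01649.

[19] D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.

[20] B. Tunstall. Synthesis of noiseless compression codes. PhD thesis, Georgia Tech, 1967.

# Supplemental Material

## A Proof of Theorems 1 and 2

We may assume that $s$ is large. We first treat $n=O(\log s)$.

**Independent supports.** Put each index in the support independently with probability $s/2^n$. The most likely support size is $s$. Definition 1 is therefore this model conditioned on an event of probability at least $1/(2^n+1)=s^{-O(1)}$. It suffices to make the failure probability in the independent model smaller than any prescribed negative power of $s$.

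**Denoising.** Consider a coset of dimension at least $b_0$, chosen independently of $f$. Each bin holds a binomial number of terms with mean at most $t$. This number is at most $2t$ except with probability $e^{-t/3}$. In that case, $q$ times the noiseless bin is within $1/4$ of the corresponding bin of $\bar f$.

By (3), the scaled noise has variance at most $q^2\sigma^2t/s\le s^{-\gamma/2}$. There are polynomially many bins in all. Thus all of them hold at most $2t$ terms and are rounded correctly, except with probability $\exp(-s^{\Omega(1)})$.

**Splitting.** The $g_j$ are independent. Bernoulli and Poisson variables of mean $x$ are within total variation distance $x^2$. Hence each $g_j$ is within distance $t^22^{-D}\le1/t$ of the base problem.

Fix the base queries; for Theorem 1, assume they are good in the sense of Lemma 5, with $C'$ large. Given exact answers, the subproblems then fail independently, each with probability at most $p$. Here $p=2^{1-L^{0.4}}$ for Theorem 1, and $1/t\le p=O(1/t)$ for Theorem 2.

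By Chernoff's bound, at most $2p2^{b_0}$ subproblems fail, except with probability $\exp(-s/(3t^2))$. Each contributes at most $50t$ wrong coefficients, for a total of at most $200ps$.

**Repair.** Apply Lemma 1 with $s\sqrt p\le2^b<2s\sqrt p$. Then $b\ge b_0$ and $Q\ge1/(200\sqrt p)$. Taking $\nu=O(\log s/\log(1/p))$ gives the required failure probability with $O(s\sqrt p\log^2s)=o(s)$ queries. For Theorem 2, $\nu=O(1)$ and the repair takes $O(ns)$ time.

**Costs.** Each base query costs $2^{b_0}\le2s/t$ queries to $f$, and the WHTs take $O(\log s)$ time per query. Theorem 1 thus uses $O(s)$ queries and $\exp(O(s^\varepsilon))$ time. Theorem 2 uses $O(s\sqrt L\log L)$ queries and $O(sL^{3/2}\log L)$ time. These are the stated bounds, since $L=\Theta(\log s)=\Theta(n)$.

**Larger $n$.** Let $n_1=\lceil(C+2)\log s\rceil$ and suppose $n>2n_1$. The $n_1$-bit prefixes of the support are distinct, except with probability $s^{-C}$.

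Arrange the other bits of an index in $n_1$ rows, padded with zeros. We use Spielman's theorem [19]: there are binary linear codes of constant rate that correct a constant fraction of errors in linear time. Encode every row with such a code. This gives $O(n/\log s)$ columns.

For each column, the map $k\mapsto(\text{prefix},\text{column})$ is linear, of some rank $n'\in[n_1,2n_1]$. Restricting $f$ to the row space of this map gives an $n'$-variate polynomial whose indices are the images of the original ones. Conditioned on those images being distinct, it is distributed as $\mathcal F(s,n',\mathcal A)$. The case already proved learns it with failure probability $O(s^{-C})$.

By Markov's inequality, except with probability $O(s^{-C})$, the first run is correct and the fraction of wrong runs is within the decoding radius. Take the prefixes and values from the first run. Match the columns by prefix and decode the rows. This takes $O(ns)$ further time. Multiplying the costs of one run by $O(n/\log s)$ proves both theorems. ∎

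## B Proof of Proposition 1

By averaging, it suffices to consider deterministic learners against a random input. Let $T$ be the number of queries.

(a) An answer has the form $\sum_{a\in\mathcal A}n_aa$ with integers $|n_a|\le s$. The learner therefore has at most $(2s+1)^{rT}$ possible outputs. Each polynomial has probability at most $\binom{2^n}s^{-1}\le2^{-(1-\delta)ns}$. The bound follows.

(b) Write $s=2^b$ and let the support be a uniformly random $b$-dimensional subspace $W$. There are at least $s^{n-b}$ choices, and $f=s\mathbf 1_{W^\perp}$.

A query in the span of earlier points with non-zero answers is redundant, so we omit such queries. At most $n-b$ answers are then non-zero. If $T\ge n-b$, there are at most $(eT/(n-b))^{n-b}$ transcripts, and success probability $1/2$ forces $T\ge s(n-b)/(2e)$. If $T<n-b$, there are at most $2^T<s^{n-b}/2$ transcripts, which is too few. ∎

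## C Proof of Lemma 1

Run $2\nu+1$ rounds. Each uses an independent uniform full-rank $\mathbf M$ and the offsets $0,e_1,\dots,e_D$. Subtract the estimate from the bins, leaving a residual with at most $\kappa$ terms.

A bin $j$ with observations $U_0\ne0,U_1,\dots,U_D$ defines an index $k$ by $k[i]=\mathbf 1(U_i\ne U_0)$. It votes for $(k,U_0)$ if $\mathbf M^Tk=j$. Keep the pairs with at least $\nu+1$ votes.

Call $k$ *covered* in a round if a residual index other than $k$ shares its bin. For fixed $k$, this has probability at most $1/Q$. An uncovered index receives the correct vote if it belongs to the residual, and no vote otherwise. An error at $k$ therefore requires $k$ to be covered in at least $\nu+1$ rounds.

Such a $k$ either belongs to the residual or receives a vote in some round. Each round casts at most $\kappa$ votes, independently of the other rounds. The error probability is thus at most
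$$(2\nu+2)\kappa\,2^{2\nu+1}Q^{-\nu}\le4\kappa(8/Q)^\nu .$$
The time bound accounts for the WHTs and the subtraction. ∎

## D Proof of Lemma 2

**Quotient lattices.** Start with $\mathcal K_0=\{0\}$. Given a primitive sublattice $\mathcal K_i\subseteq\ker\pi$, let $\Lambda_i$ be the projection of $\mathbb Z^r$ orthogonal to $\mathcal K_i$. Then $\Lambda_i\cong\mathbb Z^r/\mathcal K_i$, and $\pi$ is well defined on it.

If $\mathcal K_i=\ker\pi$, set $\lambda_{i+1}=\infty$ and stop. Otherwise, adjoin to $\mathcal K_i$ a vector of $\ker\pi$ with shortest non-zero projection, of length $\lambda_{i+1}$. The result $\mathcal K_{i+1}$ is again primitive.

We have $\det\mathcal K_i=\lambda_1\cdots\lambda_i$. Independent integer vectors have Gram determinant at least 1. Hence $\Lambda_i$ has minimum distance at least $(\lambda_1\cdots\lambda_i)^{-1}$.

**Modes.** For a word $w$ of length $l$, put $\rho_w=b^22^{l/2-|w|}$, and call $\log\rho_w$ its *height*. Its *mode* is the least $i$ such that $\lambda_{i+1}>4\rho_{w'}$ for all prefixes $w'$ of $w$, including $w$ itself.

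Let $a$ be the height at which the path to $w$ entered this mode. That height was a running maximum, so $a\ge2\log b\ge2$ and $\lambda_1,\dots,\lambda_i\le2^{2a}$. Call $w$ *terminal* if its height is below $-3ra$. In that case, $2\rho_w$ is less than the minimum distance of $\Lambda_i$.

**Decoder.** A call at $w$, in mode $i$, receives the projection of $Y_w$ modulo $2^{|w|}\Lambda_i$ and returns $\pi(Y_w)$. The root needs no input. By flatness, the projected entries have norm at most $2^{|w|}\rho_w$.

- If $w$ is terminal, each entry is the shortest vector in its residue class.
- Otherwise, if $w$ has length $b$, query the WHT coefficient $\pi(Y_w)$.
- Otherwise, add the two halves of the input and call $w0$. Distinct vectors of $\Lambda_i$ with the same residue and the same value of $\pi$ are at distance at least $2^{|w|}\lambda_{i+1}>2\cdot2^{|w|}\rho_{w0}$. So the returned values determine $Y_{w0}$ in $\Lambda_i$, as the shortest consistent vectors. The identity $Y_{w1}=Y_{w0}-2Y_w(1,\cdot)$ now supplies the input for $w1$. Call $w1$, and combine the two results to get $\pi(Y_w)$.

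If a child has a higher mode, project its input further. Each entry requires a bounded number of closest-vector computations in dimension at most $r$. With precomputed reduced bases, these take $O(1)$ operations.

**Cost.** Along a uniformly random word, the height is a simple random walk with steps $\pm1/2$. The modes are entered at deterministic heights $2\log b=a_1<a_2<\cdots$, and there are at most $r+1$ of them.

By gambler's ruin, a walk entering at $a_j$ reaches $a_{j+1}$ before terminating with probability $O(a_j/a_{j+1})$. So it enters the $j$-th mode with probability $O(a_1/a_j)$. By the reflection principle, it then stays in that mode without terminating for $\Omega(l)$ steps with probability $O(a_j/\sqrt l)$.

A path that reaches depth $l$ spends $\Omega(l)$ steps in some mode. The decoder therefore visits $O(2^l\log b/\sqrt l)$ nodes at depth $l$, each at cost $O(2^{b-l})$. Taking $l=b$ bounds the queries, and summing over $l$ bounds the time. ∎

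## E Proof of Lemma 3

Divide the coordinates into a common block of size $b-v$, three blocks of size $v$, and at least $5v$ *free* coordinates. Query group $c\in\{1,2,3\}$ hashes onto the common block together with block $c$. It uses the offset $0$, queried in full, and the offset $e_i$ for each coordinate $i$ outside its hash.

**Obtaining the bins.** For the offset $e_i$, let $Y(j)\in\mathbb Z^{\bar{\mathcal A}}$ count the terms of each value in bin $j$, with signs $(-1)^{k[i]}$. The bins equal $\pi\circ Y$, where $\pi(x)=\sum_aax_a$.

The signs are fair and independent of the bins. If $w$ has length $l$, a coordinate $Z$ of an entry of $Y_w$ therefore satisfies
$$\mathbb Ee^{\theta Z}\le\exp\big(2^l(\cosh\theta-1)\big)\le e\qquad\text{for }\theta=\pm2^{-l/2}.$$
By a union bound, all these arrays are flat except with probability $e^{-\Omega(L^2)}$. Lemma 2 then yields all bins within the stated costs.

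**Peeling.** Accept a bin as a single-ton if $U_0\ne0$ and $|U_i|=|U_0|$ for all offsets. Read its term from the bin label and the signs, and subtract that term from its three bins. Use each bin at most once. This takes $O(tD)$ time and outputs at most $3\cdot2^b=48t$ terms.

The procedure acts separately on each of the $2^{b-v}$ *cells* defined by the common block. Put $B=2^v$. A cell has $B$ bins per group and a Poisson number of terms with mean at most $B/16$. It has more than $B$ terms with probability $e^{-\Omega(B)}$. Otherwise, it can fail in only two ways.

- **False single-ton.** A signed sum of at least two non-zero values takes at least three values as two of its signs vary. Each free coordinate thus passes the test with probability at most $3/4$. The expected number of sets of terms sharing a bin is $O(B)$. Some such set of size at least two passes with probability $O(B(3/4)^{5v})=O(1/B)$.
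- **Stopping set.** If peeling stalls with $j\ge2$ terms left, they occupy at most $j/2$ bins in each group. The expected number of such sets is at most
$$\sum_{j=2}^B\Big(\frac{eB}{16j}\Big)^j\Big(\frac{ej}{2B}\Big)^{3j/2}\le\sum_{j=2}^B\Big(\frac j{9B}\Big)^{j/2}=O(1/B).$$

A cell therefore fails with probability $O(1/B)$. It outputs at most $3B$ terms, so the Poisson tail bound shows that it contributes $O(1)$ wrong coefficients in expectation. There are $16t/B$ cells, and only one when $v=b$. ∎

## F Proof of Lemma 4

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi\mathrm ix}$. In this section,
$$d=L+5u,\qquad\mu=\tfrac12\sqrt{u/L}\le\tfrac1{20}.$$
A quantity is *negligible* if it is $\exp(-\Omega(L^{1/6}))$. Since $u\ge L^{0.45}$, this includes $\mathrm{poly}(L)\,e^{-\Omega(\mu u)}$.

For $S,k\in\{0,1\}^d$, put $k^S=\prod_{i:S[i]=1}k[i]$. A set of words is *down-closed* if it is preserved by changing ones to zeros.

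### F.1 A Small-Ball Bound

**Lemma 6.** *Let $2^{0.9L}\le N\le2^L$. There is a down-closed $R\subset\{0,1\}^d$ with $|R|\le4N$ and the following property. Let $F(k)=\sum_{S\in R}\theta_Sk^S$, with $\theta$ uniform on $\mathbb T^R$. If $V:\{0,1\}^d\to[0,\infty)$ satisfies $\mathbb E_kV=1$ and $\mathbb E_kV^2\le\chi\le L^{20}$, then*
$$\Pr_\theta\Big(\mathbb E_k\big[V(1-\cos2\pi F)\big]\le\tfrac18\Big)\le\exp(-c\mu LN/\chi),\tag{4}$$
*where $c>0$ is an absolute constant.*

We will show that, on the event in (4), many coefficients of $F$ can be predicted accurately from earlier ones.

**Two inequalities.** Let AM and HM be the arithmetic and harmonic means of $x,y\in[0,1]$, and put $\beta=\mu/2$. Then
$$\min(1-p,\mathrm{AM})+p\,\mathrm{HM}\ge\mathrm{AM}\qquad(0\le p\le\tfrac12),\tag{5}$$
$$(1-p)\mathrm{AM}^\beta+p\,\mathrm{HM}^\beta\ge\tfrac12(x^\beta+y^\beta)\qquad(0\le p\le\tfrac12-\mu).\tag{6}$$

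Inequality (5) is immediate if $\mathrm{AM}\le1-p$. Otherwise it follows from $\mathrm{HM}\ge xy\ge2\mathrm{AM}-1$.

For (6), monotonicity in $p$, continuity and homogeneity reduce to $p=\frac12-\mu$ and $(x,y)=(e^z,e^{-z})$ with $z\ge0$. Put $\lambda=\ln\cosh z$. The left side is then $\cosh\beta\lambda+4\beta\sinh\beta\lambda$.

The difference $\zeta=z-\lambda=\ln(1+\tanh z)$ satisfies $\zeta\le\ln2$ and $\zeta^2\le\tanh^2z\le2\lambda$. The addition formula gives
$$\cosh\beta z\le\cosh\beta\lambda+\beta^2\zeta^2(1+\sinh\beta\lambda)+\beta\sinh\beta\lambda\le\cosh\beta\lambda+4\beta\sinh\beta\lambda,$$
which is (6).

**The set $R$.** Generate a random word $S$ of length $d$, and let $P(w)$ be the probability of the prefix $w$. The letter following $w$ is 1 with probability
$$p_w=\begin{cases}1/16,&w\text{ has length less than }u,\\ 1/2-\mu,&w\text{ has length at least }u\text{ and }P(w)>1/N,\\ 0,&\text{otherwise.}\end{cases}$$
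Let $R=\{S:P(S)>0\}$. Since $16^{-u}>1/N$, every $S\in R$ has $P(S)\ge1/(4N)$. Thus $|R|\le4N$.

Let $P^\circ$ be the product measure obtained by never switching to $p_w=0$. A non-zero word belongs to $R$ exactly when the prefix before its last 1 has $P^\circ>1/N$. Changing ones to zeros and shortening a prefix both increase $P^\circ$. Hence $R$ is down-closed.

Let $K_w=(16/15)^j$, where $j$ counts the zeros among the first $u$ letters of $w$. Define
$$Z_w=P(w)K_w4^{|w|}.$$
Up to length $u$, we have $Z_w=4^{-|w|}$. We claim that, except with negligible probability,
$$P(S)\le1/N,\qquad Z_S\le2^{-u/32-\mu L/5},\qquad Z_w\le2^{-u/32}\tag{7}$$
for all prefixes $w$ of $S$ of length at least $u$.

To prove this, couple $S$ with a word drawn from $P^\circ$ until the switch. Put $p=\frac12-\mu$. The binary entropy satisfies $h_2(p)\ge4p(1-p)=1-u/L$.

Each of the last $L+4u$ letters adds to $-\log P^\circ$ an increment of mean $h_2(p)$ and range $O(\mu)$. The total mean is at least $L+2u$. By Hoeffding's inequality, the total exceeds $L$ except with probability $e^{-\Omega(u)}$. This proves the first part of (7).

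Except with probability $e^{-\Omega(u)}$, the first $u$ letters contain at least $u/32$ ones, so $Z_w\le2^{-u/16}$ at length $u$. Until the switch, the later increments of $\log Z_w$ have mean $2p-h_2(p)\le-\mu$ and range at most 2. The first $l$ of them sum to more than $u/32-\mu l/2$ with probability at most
$$\exp\Big(-\frac{(u/32+\mu l/2)^2}{2l}\Big)\le e^{-\mu u/32}.$$
At least $(0.9L-4u)/2\ge0.4L$ such increments precede the switch, and $Z_w$ is constant afterwards. A union bound over $l$ proves (7).

**Predicting the coefficients.** Set $\theta_S=0$ outside $R$. For a word $w$, let $F_w(k)=\sum_{S'}\theta_{wS'}k^{S'}$, a function of the remaining coordinates. Then
$$F_w(0,\cdot)=F_{w0},\qquad F_w(1,\cdot)=F_{w0}+F_{w1}.$$

Define complex arrays on the same domains, starting from $h_\emptyset=V/(2\chi)$. Writing $h^i=h_w(i,\cdot)$ and taking $0/0=0$, put
$$h_{w1}=\frac{2h^1\overline{h^0}}{|h^0|+|h^1|},\qquad h_{w0}=\frac{h^0+h^1e(F_{w1})}2.$$

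At a leaf $S$, the number $h_S$ depends only on coefficients that precede $\theta_S$ in decreasing lexicographic order. Call $S\in R$ *predicted* if $h_S\ne0$ and
$$1-\cos(\arg h_S+2\pi\theta_S)\le2^{-\mu L/5}.$$
Given all earlier coefficients, this has probability at most $2^{-\mu L/10}$.

Put $N'=\lceil N/(7\chi)\rceil$. The probability that at least $N'$ leaves are predicted is at most
$$\binom{|R|}{N'}2^{-\mu LN'/10}\le\big(28e\chi\,2^{-\mu L/10}\big)^{N'}\le\exp(-c\mu LN/\chi).$$
It remains to show that the event in (4) forces $N'$ predicted leaves. Fix any $\theta$ in that event.

**Accounting for errors.** Put $A_w=(|h^0|+|h^1|)/2$, and define the non-negative numbers
$$c_w=4^{-|w|}\,\mathbb E_k\big[|h_w|-\operatorname{Re}\big(h_we(F_w)\big)\big],\qquad\ell_w=4^{-|w|}\,\mathbb E_k\big[A_w-|h_{w0}|\big].$$
By assumption, $c_\emptyset\le1/(16\chi)$. The array $h_{w0}e(F_{w0})$ is the average of the two halves of $h_we(F_w)$. Therefore $c_{w0}=c_w-\ell_w$.

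Let $\vartheta$ be the angle between $h^0$ and $h^1e(F_{w1})$. Pointwise,
$$A_w-|h_{w0}|\ge\frac{A_w^2-|h_{w0}|^2}{2A_w}=\frac{|h^0||h^1|(1-\cos\vartheta)}{4A_w}=\frac{|h_{w1}|-\operatorname{Re}\big(h_{w1}e(F_{w1})\big)}4 .$$
Thus $c_{w1}\le\ell_w$. It follows that, for all $l$ and $j$,
$$\sum_{w\text{ of length }l}c_w\le c_\emptyset,\qquad\sum_{w:\,|w|=j}\ell_w\le c_\emptyset.\tag{8}$$
For the second bound, telescope along each run of zeros and use induction on $j$.

By the first bound and Markov's inequality, all prefixes of $S$ satisfy $c_w\le2^{u/64}P(w)$, except with negligible probability. Call $S$ *typical* if this and (7) both hold. Along a typical word,
$$K_w4^{|w|}\ell_w\le K_w4^{|w|}c_w\le2^{u/64}Z_w.\tag{9}$$

**The first $u$ letters.** Define the potential $\Pi_w=\mathbb E_k\min(1,K_w|h_w|)$. Initially,
$$\Pi_\emptyset\ge\mathbb E_kh_\emptyset-\mathbb E_kh_\emptyset^2\ge\frac1{4\chi}.$$
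The modulus $|h_{w1}|$ is the harmonic mean of $|h^0|$ and $|h^1|$. Also $K_{w0}=K_w/(1-p_w)$ and $K_{w1}=K_w$. Applying (5) to the two numbers $\min(1,K_w|h^i|)$ gives
$$(1-p_w)\Pi_{w0}+p_w\Pi_{w1}\ge\Pi_w-K_w4^{|w|}\ell_w .$$
By (8), the total expected decrease over these letters is at most
$$\sum_wZ_w\ell_w\le c_\emptyset\sum_{j\ge0}4^{-j}\le\frac1{12\chi}.$$
The expected potential at length $u$ is therefore at least $1/(6\chi)$.

**The remaining letters.** Switch to $\Pi'_w=\mathbb E_k\big[\min(1,K_w|h_w|)^\beta\big]\ge\Pi_w$. From now on, $K_w$ is constant along the path. Inequality (6), subadditivity of $x^\beta$ and Jensen's inequality give
$$(1-p_w)\Pi'_{w0}+p_w\Pi'_{w1}\ge\Pi'_w-\min\big(1,(K_w4^{|w|}\ell_w)^\beta\big).$$
On typical words, (7) and (9) bound each subtracted term by $2^{-\beta u/64}$. The total expected decrease is therefore negligible.

At a leaf, $\Pi'_S\le1$, and $\Pi'_S$ is negligible if $K_S|h_S|<2^{-u/64}$. Since $\chi\le L^{20}$, the typical words with $K_S|h_S|\ge2^{-u/64}$ have total probability at least $1/(7\chi)$. Each has probability at most $1/N$, so there are at least $N'$ of them.

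For each such word, (7) and (9) give
$$1-\cos(\arg h_S+2\pi\theta_S)=\frac{4^{|S|}c_S}{|h_S|}\le2^{u/32}Z_S\le2^{-\mu L/5}.$$
All these words are predicted, which proves Lemma 6. ∎

### F.2 Design of the Query Set

Choose surjective linear maps $G_1,\dots,G_u:\mathbb F_2^{L+6u}\to\mathbb F_2^d$ such that every non-zero vector lies in at most $2L/u$ of their row spaces. Such maps exist: independent random choices fail with probability at most $2^{L+6u}2^u2^{-2L}<1$.

Take $R$ from Lemma 6 with $N=\lceil C_1t\,u^{-7/4}L^{-1/4}\rceil$, where $C_1$ is a large absolute constant. Set
$$X_u=\{(e_i,G_i^Tx):1\le i\le u,\ x\in R\}.$$
Its size is at most $4uN$, as required.

Write $k=(a,k')$ with $a\in\mathbb F_2^u$. Expand each monomial into characters. Since $R$ is down-closed, the integer vector
$$\Psi(k)=\big((-1)^{a[i]}(G_ik')^S\big)_{i\le u,\ S\in R}$$
is a fixed linear function of $\Phi(k)$. It therefore suffices to bound the point probabilities of $\sum_jc_j\Psi(k_j)$.

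The characteristic function of $\Psi$ is
$$\varphi(\theta)=\mathbb E_{k'}\prod_{i=1}^u\cos2\pi F_i(G_ik').$$
For uniform $\theta$, the $F_i$ are independent copies of the polynomial in Lemma 6.

Multiplication by a non-zero integer preserves the uniform measure on a torus. Fourier inversion and Hölder's inequality thus bound every point probability by
$$\mathbb E_\theta\prod_j|\varphi(c_j\theta)|\le\mathbb E_\theta|\varphi|^J\le\tau^J+\Pr(|\varphi|\ge\tau),\qquad\tau=\frac J{20t}.\tag{10}$$

### F.3 The Probability of Large Bias

Define
$$H_i(k')=\prod_{j\le i}|\cos2\pi F_j(G_jk')|,\qquad V_i(y)=\frac{\mathbb E[H_{i-1}\mid G_ik'=y]}{\mathbb EH_{i-1}},$$
where the expectations are over $k'$. Take $V_i=1$ if the denominator vanishes. Then $V_i$ has mean 1 and depends only on $F_1,\dots,F_{i-1}$. Put
$$\Delta=\log(2/\tau),\qquad\chi=16+\frac{32L\Delta}{u^2\tau}\le L^{20}.$$

Call $i$ *good* if $\mathbb EV_i^2\le\chi$ and $\mathbb E[V_i(1-\cos4\pi F_i)]\le1/8$. The polynomial $2F_i$ has the same distribution as $F_i$. By Lemma 6, given the earlier polynomials, $i$ is good with probability at most $\exp(-c\mu LN/\chi)$.

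Suppose $|\varphi|\ge\tau$, so that $\mathbb EH_i\ge\tau$ for all $i$. We show that at least $u/2$ indices are good.

- **First condition.** Group the indices by the dyadic interval containing $\mathbb EH_{i-1}$. There are at most $\Delta$ groups. In a group $I$ with first member $i_0$, put $H=H_{i_0-1}$. For $i\in I$, we have $H_{i-1}\le H$ and $\mathbb EH_{i-1}\ge\mathbb EH/2$. Conditioning on $G_ik'$ keeps exactly the Fourier coefficients in the row space of $G_i$. Parseval's identity and $H^2\le H$ give
$$\sum_{i\in I}\mathbb EV_i^2\le\frac4{(\mathbb EH)^2}\Big(|I|(\mathbb EH)^2+\frac{2L}u\,\mathbb E[H^2]\Big)\le4|I|+\frac{8L}{u\tau}.$$
The sum over all groups is at most $u\chi/4$. So at most $u/4$ indices violate this condition.

- **Second condition.** We have $|\cos x|\le1-(1-\cos2x)/4$. A violation therefore implies $\mathbb EH_i\le(31/32)\mathbb EH_{i-1}$. This can happen at most $32\ln(1/\tau)\le u/4$ times.

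A union bound over the set of good indices yields
$$\Pr(|\varphi|\ge\tau)\le2^u\exp\Big(-\frac{c\mu LNu}{2\chi}\Big)\le2^u\exp\Big(-\frac{cC_1t(L/u)^{1/4}}{4\chi}\Big).$$

Since $\Delta=O(\log L)$ and $L^{0.45}\le u\le J$,
$$\chi\big(u+J\ln(1/\tau)\big)=O\big(t(1+L\Delta^2/u^2)\big)=O\big(t(L/u)^{1/4}\big).$$
A sufficiently large $C_1$ thus gives $\Pr(|\varphi|\ge\tau)\le\tau^J$. With (10), this proves Lemma 4. ∎

## G Proof of Lemma 5

**Repairs.** Use $16\le Q<32$ and $\nu=\lceil(C'+3)L\rceil$ in every repair. Each repair costs $O(t/L^8)$ queries, and its randomness is independent of its input.

There are $O(L)$ repairs. By Lemma 1, the probability that one of them fails on an input with at most $\kappa$ errors is at most $t^{-C'-1}$. By Markov's inequality, with probability $1-t^{-C'}$ over the queries, the conditional probability of this event is at most $1/t$. It remains to show that, after successful earlier repairs, each repair receives at most $\kappa$ errors.

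**Initialization.** Lemma 3 costs $O(t+tu_0\log L/\sqrt L)=O(t)$ queries. It leaves more than $\kappa$ errors with probability $O(L^{10}2^{-u_0})$.

Call a term *crowded* if another term has the same $d_0$-bit prefix. The expected number of crowded terms is at most $t^22^{-d_0}\le t2^{-7u_0}$. Except with probability $O(L^{20}2^{-7u_0})$, there are at most $2t$ terms, and at most $t/L^{20}$ of them are crowded. Assume these two bounds.

**Extension.** Suppose $z_d$ is correct. For a choice of signs $\eta$, let $T$ be the set of terms $j$ for which $\eta$, evaluated at the prefix of $k_j$, differs from $\xi_j$. The left side of (2) equals
$$\sum_{j\in T}a_j\xi_j\Phi(k_j).\tag{11}$$
Giving every uncrowded term its true sign puts (11) in $\Xi$. So the search has a solution.

Conditioned only on the number of terms, the values and the signs $\xi_j$, the $d$-bit prefixes are independent and uniform. Also $\log|\Xi|=O(t/L^{19})$. By Lemma 4, the probability that there are at most $2t$ terms and that (11) lies in $\Xi$ for some $T$ with $|T|\ge\kappa$ is at most
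$$\sum_{J\ge\kappa}\binom{2t}J\,|\Xi|\cdot2\Big(\frac J{20t}\Big)^J\le2|\Xi|\sum_{J\ge\kappa}\Big(\frac e{10}\Big)^J=e^{-\Omega(\kappa)}.$$
Outside this event, every solution has $|T|<\kappa$. Then $\eta z_d$ differs from $z'_d$ in fewer than $\kappa$ entries, as required.

By induction, the decoder obtains $z_D$, the coefficient array of $g$. Its total conditional failure probability is $O(L^{20}2^{-u_0})\le2^{-L^{0.4}}$.

**Costs.** Each value of $u$ below the maximum is used at most seven times, and the maximum is used $O(L)$ times. Step (1) therefore makes
$$O\Big(tL^{-1/4}\sum_{u\le L}u^{-3/4}\Big)+O(L)\cdot O(t/L)=O(t)$$
queries in total. The repairs add $o(t)$. Each search examines at most $2^{2t}|\Xi|$ candidates, so the time is $e^{O(t)}$. ∎
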